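# Sharp Bayesian Regret Lower Bounds in the Value Diameter for Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, with the exact constant, how much a small value diameter helps in general Bayesian reinforcement learning. Consider $L$ episodes of length $H$, with $T=LH$, $A$ actions, value diameter $\lambda\ge1$ and at most $e^{dH}$ environments. When $1\ll d\ll L$ and $\log(L/d)\ll H$, we construct a prior with independent layers on which every algorithm has regret at least
$$(1-o(1))\,T\min\Big\{1,\frac{\lambda}{\log_A(L/d)}\Big\}.$$
Unmodified Thompson Sampling attains this value for every such prior, with no structural assumption on the dynamics. If the prior couples the layers in groups of $b$, the minimax regret does not change, but the worst case of Thompson Sampling has exactly $b\lambda$ in place of $\lambda$. These results give the $\lambda$-dependent lower bound left open by Moradipari, Pedramfar, Shokrian Zini and Aggarwal. They also refute the conjecture of those authors with two actions, and show that the additive term in their theorem can be of order $2^H$.

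## 1 Introduction

In episodic reinforcement learning (RL), an agent must learn an unknown Markov decision process (MDP) while collecting reward in it. Thompson Sampling (TS) does so by drawing one environment from the posterior in each episode and acting optimally for the draw [2]. Most guarantees for TS need the dynamics to have structure, such as few states or a linear parametrization.

Moradipari, Pedramfar, Shokrian Zini and Aggarwal [1] proposed a bound in two other quantities. One is the metric entropy of the environment space. The other is the *value diameter* $\lambda$, which measures how much the optimal value varies between states. For priors with independent layers, under consistency and occupancy assumptions, their Theorem 3 states
$$\mathfrak{BR}_L(\pi_{\rm TS})\le 2\lambda\sqrt{T\log K_{\rm surr}(\varepsilon)}+L\varepsilon+T_0. \tag{1}$$
Here $K_{\rm surr}$ counts surrogate environments and $T_0$ depends on the prior. They leave open a lower bound in terms of $\lambda$. They also conjecture that, for all $T$ and uniformly in the prior,
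$$\mathfrak{BR}_L(\pi_{\rm TS})=O\Big(\inf_{\varepsilon>0}\big\{\sqrt{HT\log K_{\rm surr}(\varepsilon)}+L\varepsilon\big\}\Big). \tag{2}$$

In this paper we find what the value diameter and the entropy guarantee uniformly in the prior. Until the number of episodes is exponential in $H$, the minimax regret is $\lambda T/\log_A(L/d)$, capped at $T$, where $d$ is the entropy per layer. Reaching regret $\delta$ per step therefore takes about $dA^{\lambda/\delta}$ episodes, however long the horizon and however large the state space.

The lower bound is matched by TS itself, although TS plans over all $H$ layers. The reason is that the $H$ actions of an episode carry only $H\log A$ nats about the sampled environment. When the layers are independent, this limits how often the policy can steer into places where its sample is wrong. When $b$ layers share their randomness, one piece of steering can cause $b$ errors. A second construction shows that TS then loses exactly a factor of $b$.

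**Related work.** Information-theoretic analysis of TS began with [3] and was developed for MDPs in [4, 1]. Bounds for general model classes use structural parameters such as the eluder dimension [5]. Goo and Hong [6] recently proved that TS is minimax optimal in leading order, up to logarithms, for tabular and linear mixture MDPs under arbitrarily correlated priors. Our results show that this insensitivity to correlation does not extend to general classes. The span of the value function is a standard parameter in tabular average-reward RL [7, 8], where the bounds also grow with the number of states.

| Reference | Class | Prior | Bayesian regret |
|---|---|---|---|
| [6], TS | tabular | arbitrary | $\widetilde O(\sqrt{SAH^3L}+S^2AH^2)$ |
| [1], TS | general, with consistency and occupancy assumptions | independent | (1), with $T_0$ unquantified |
| This paper, best algorithm | general | independent or arbitrary | $\sim T\min\{1,\lambda/\log_A(L/d)\}$ |
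| This paper, TS | general | groups of size $b$ | $\sim T\min\{1,b\lambda/\log_A(L/d)\}$ |

Several ingredients are classical. Combination locks and trees give lower bounds exponential in $H$ [9, 10], and importance sampling gives upper bounds of the same kind [11]. Short lookahead replaces $H$ in the exponent by an effective horizon [12, 10]. TS is known to waste effort on negligible gains [13]. Our change of measure is of the kind used to bound selection bias by information [14, 15]. To our knowledge, the exact rate, the optimality of TS for it, and the factor $b$ are new.

## 2 Preliminaries

### 2.1 Finite-horizon MDP

There are $A\ge2$ actions and state spaces $\mathcal S_1,\dots,\mathcal S_{H+1}$, the first and last being singletons. Duplicating states gives a common state space if one is wanted. An environment $\mathcal E$ consists of $2H$ *components*: reward kernels $r_h(\cdot|s,a)$ on $[0,1]$ and transition kernels $P_h(\cdot|s,a)$ on $\mathcal S_{h+1}$. As in [1], rewards may be deterministic. State spaces are standard Borel, and the kernels have densities with respect to common dominating kernels. All our examples are finite.

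We write $V^{\mathcal E}_{h,\pi}$ for the value of a Markov policy $\pi$. Following [1], $\pi^*_{\mathcal E}$ is a measurably chosen policy in a class $\Pi$ that is optimal from every state and layer. Its value is $V_h^{\mathcal E}$. Unless stated otherwise, $\Pi$ contains all Markov policies.

### 2.2 Bayesian regret

The environment is drawn from a known prior $\rho$. An algorithm $\pi$ may choose each action using everything observed so far. Its Bayesian regret is
$$\mathfrak{BR}_L(\pi)=\mathbb E\sum_{\ell=1}^L\Big(V_1^{\mathcal E}(s_1)-\sum_{h=1}^H r_h^\ell\Big).$$
Let $\mathcal D_\ell$ be the observations before episode $\ell$. In that episode, TS draws $\mathcal E'$ from $\mathbb P(\mathcal E\in\cdot\,|\mathcal D_\ell)$ and follows $\pi^*_{\mathcal E'}$.

### 2.3 Notations

Logarithms are natural unless a base is shown. We write $\mathbb I$ for mutual information, $\mathrm{TV}$ for total variation, and $f\sim g$ when $f/g\to1$. The distance between kernels is $l_1(M,M')=\sup_{s,a}\|M(\cdot|s,a)-M'(\cdot|s,a)\|_1$.

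## 3 Bayesian RL problems

**Definition 1.** The *value diameter* [1] of $\mathcal E$ is
$$\lambda_{\mathcal E}=\max_h\big(\sup_sV_h^{\mathcal E}(s)-\inf_sV_h^{\mathcal E}(s)\big)+\sup_{h,s,a}\operatorname{diam}\operatorname{supp}r_h(\cdot|s,a).$$
For $\lambda\ge1$, a prior has value diameter at most $\lambda$ if $\mathbb E[\max\{1,\lambda_{\mathcal E}\}^2]\le\lambda^2$.

**Definition 2.** A prior is *$b$-dependent* if its components can be divided into mutually independent groups of size at most $b$.

The priors of [1] are the $1$-dependent ones. The likelihood factors over components, so the groups remain independent under every posterior.

**Definition 3.** Let $K_i(\varepsilon)$ be the least number of $l_1$-balls of radius $\varepsilon$ that cover the support of component $i$. The *entropy per layer* is $d(\varepsilon)=H^{-1}\sum_i\log K_i(\varepsilon)$.

**Definition 4** ([4, 1]). An *$\varepsilon$-value partition* of an environment space $\Theta$ is one in which $V^{\mathcal E}_{1,\pi^*_{\mathcal E}}(s_1)-V^{\mathcal E'}_{1,\pi^*_{\mathcal E}}(s_1)\le\varepsilon$ whenever $\mathcal E$ and $\mathcal E'$ share a cell. It is *layered* if the layers are independent given the cell. The least size of a layered $\varepsilon$-value partition is $K_{\rm surr}(\varepsilon)$.

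**Definition 5.** Fix $A,H,\lambda,d$. Let $\mathcal P_b$ be the set of $b$-dependent priors, on any state spaces, that have value diameter at most $\lambda$ and are supported on at most $e^{dH}$ environments. In $\mathcal P_\infty$ no independence is required. Set
$$\mathfrak M_b=\sup_{\rho\in\mathcal P_b}\inf_\pi\mathfrak{BR}_L(\pi),\qquad \mathfrak T_b=\sup_{\rho\in\mathcal P_b}\mathfrak{BR}_L(\pi_{\rm TS}).$$

## 4 Hard environments

Both constructions have known deterministic rewards, a reward level $\alpha\in(0,1]$, and $m$ contexts. The only unknowns are *keys*, which are independent uniform words of $k$ actions. Put
$$p=(1+L/m)A^{-k}.$$

**Construction 1 (overlapping locks).** Take positive integers $n,G,g$ with $n(1+k+Gg)\le H$. An episode consists of $n$ segments, followed by idle layers with one state and no reward. The layers of a segment are numbered $0,\dots,k+Gg$.

- Layer $0$ has one state, and its transition draws a uniform context $x\in[m]$. Later states of the segment record $x$, the last $k-1$ actions taken after layer $0$, and a flag. The flag is shut up to layer $k$.
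- For $i=0,\dots,G-1$, layer $k+ig$ is a *gate* with its own keys $(\theta_x)_{x\in[m]}$. If the actions at layers $ig+1,\dots,ig+k$ spell $\theta_x$, the flag is open from the next layer to the end of the segment.
- The reward is $\alpha$ while the flag is open and $0$ otherwise.

**Lemma 1.** *This prior is $1$-dependent and is supported on $A^{knGm}$ environments. Each has $\lambda_{\mathcal E}\le\alpha\min\{Gg,\,k+g\}$. Every algorithm satisfies*
$$\mathfrak{BR}_L(\pi)\ge L\,nGg\,\alpha\,(1-Gp).$$

The proof is in Appendix A. When $g\ll k\ll Gg$, an agent who knows the keys is never much more than $k$ steps from reward. This keeps the value diameter near $\alpha k$, while an ignorant agent loses $\alpha$ at almost every layer.

**Construction 2 (one key for $b$ gates).** Let $g=\lceil(k+1)/b\rceil+1$ and suppose that $n=\lfloor H/(bg)\rfloor\ge2$. An episode consists of $n$ periods, followed by idle layers. A period has $b$ rounds. Each round is one gate layer followed by $g-1$ free layers. The state records all contexts and actions of the episode, and a flag.

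- In each period $t<n$, the first free layer draws a uniform context $x\in[m]$. The actions at the next $k$ free layers form a word. The period has its own keys $(\theta_x)_{x\in[m]}$.
- At each of the $b$ gates of period $t+1$, action $1$ opens the flag exactly when the word of period $t$ equals its key $\theta_x$. Any other action opens the flag with probability $1-1/H$. The gates of period $1$ never open.
- An open flag pays $\alpha$ at each free layer of its round and is then shut. There are no other rewards.

**Lemma 2.** *This prior is $b$-dependent and is supported on at most $A^{mH}$ environments. Each has $\lambda_{\mathcal E}\le\alpha g$. Under any tie-breaking,*
$$\mathfrak{BR}_L(\pi_{\rm TS})\ge L\,(n-1)\,b\,(g-1)\,\alpha\,(1-p),$$
*whereas a policy that never plays action $1$ has regret at most $L$.*

The proof is in Appendix B.

## 5 Bayesian regret bounds in the value diameter

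### 5.1 The exact rate

**Theorem 3.** *Fix $A\ge2$ and $b\ge1$. Let $H,L,d$ and $\lambda\ge1$ vary so that*
$$d\to\infty,\qquad N:=L/d\to\infty,\qquad \log N=o(H).$$
*Then*
$$\mathfrak M_1\sim\mathfrak M_\infty\sim T\min\Big\{1,\frac{\lambda}{\log_AN}\Big\},\qquad \mathfrak T_b\sim T\min\Big\{1,\frac{b\lambda}{\log_AN}\Big\}.$$

*Remark 1.* For the priors of [1], TS is thus minimax optimal including the constant. The lower bound on $\mathfrak M_1$ persists under their consistency and occupancy assumptions, as shown in Appendix F.

*Remark 2.* Groups of logarithmic size already make the regret of TS linear. In Lemma 2 take $k=\lceil\log_A(N\log N)\rceil$, $b=k+1$, $m=\lfloor d/\log A\rfloor$ and $\alpha=1/2$. Then $\lambda_{\mathcal E}\le1$ and TS has regret at least $(1/4-o(1))T$. The minimax regret for $\lambda=1$ is only $(1+o(1))T/\log_AN$.

*Remark 3.* On a finite class of environments, the regret vectors of randomized algorithms form a convex set, so the minimax theorem applies. Hence the formula for $\mathfrak M_\infty$ is also the frequentist minimax regret of the hardest class of at most $e^{dH}$ environments with $\lambda_{\mathcal E}\le\lambda$.

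The upper bounds in Theorem 3 come from two inequalities that hold for every $L$. The first allows infinite supports.

**Theorem 4.** *Take any class $\Pi$ and any $b$-dependent prior with value diameter at most $\lambda$. For all $\varepsilon\in(0,1/2]$ and $\beta>0$,*
$$\mathfrak{BR}_L(\pi_{\rm TS})\le\lambda T\left[\frac{b(\log A+2/H)}{\beta}+4\varepsilon+\frac b\varepsilon\sqrt{\frac{2e^\beta d(\varepsilon)}{\beta L}}\right].$$

For correlated priors we use *windowed TS*. It cuts each episode into windows of $k$ layers, the last possibly shorter. At the start of each window it samples from the current posterior, and then maximizes the sample's expected reward within that window.

**Theorem 5.** *For every prior in $\mathcal P_\infty$ and $1\le k\le H$, windowed TS has regret at most*
$$T\Big(\frac\lambda k+2\sqrt{kA^kd/L}\Big).$$

Theorems 3, 4 and 5 are proved in Appendices C, D and E. The idea behind Theorem 4 is as follows. The regret of an episode is roughly at most $\lambda$ times the number of components at which the sample mispredicts the realized trajectory. A second sample, which did not choose the actions, would mispredict a typical component with probability about $1/N$. For independent components, it would make $z$ such errors with probability about $N^{-z}$, up to a binomial coefficient. Choosing the actions raises any probability by a factor of at most $A^H$. So $z$ is rarely much larger than $H/\log_AN$.

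### 5.2 Applications

**Learning time.** Theorem 4 gives a guarantee that does not deteriorate with the horizon or the number of states.

**Corollary 6.** *Take a $1$-dependent prior with value diameter at most $\lambda$. Let $\delta\in(0,1]$, $x=\lambda/\delta$ and $\varepsilon=1/(16x^2)$. Then $\mathfrak{BR}_L(\pi_{\rm TS})\le\delta T$ whenever*
$$L\ge12000\,d(\varepsilon)\,x^7\,(Ae^{2/H})^{x+1}.$$

Indeed, with $\beta=(x+1)(\log A+2/H)$ the bracket in Theorem 4 is at most $\frac1{x+1}+\frac1{4x^2}+\frac1{4x^2}\le\frac1x$. The corollary covers any nonlinear family that is $l_1$-Lipschitz in $q$ bounded parameters per layer, for which $d(\varepsilon)=O(q\log(1/\varepsilon))$. By Theorem 3, the exponent $(\lambda/\delta)\log A$ cannot be reduced by any constant factor.

**The conjecture and the additive term.** With many actions, the usual bandit lower bound already obstructs (2). The next result shows that it fails with two.

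**Corollary 7.** *Let $A=2$ and suppose that $n=\lfloor H/(\lceil\log_2L\rceil+4)\rfloor\ge1$. There is a tabular problem with a convex environment space and a $1$-dependent prior, which satisfies Assumptions 1 and 2 of [1] and has $\lambda_{\mathcal E}\le1$ almost surely, such that*
$$\inf_\pi\mathfrak{BR}_L(\pi)\ge nL/3,\qquad \log K_{\rm surr}(2n/J)\le JH\quad(J=1,\dots,L).$$

The proof is in Appendix F. With $J=\lceil L^{1/3}\rceil$, the right side of (2) is $O(H^{3/2}L^{2/3})$, while the regret is $\Omega(HL/\log L)$. So (2) fails already at $L=H^2$, and no other algorithm satisfies it.

Now take $L=2^{H-4}$ and $J=12$, so that $n=1$. Then (1) forces
$$T_0\ge L/6-7H\sqrt L=\Omega(2^H).$$
This does not contradict (1), in which the prior is fixed before $L$ grows.

**Surrogate entropy.** One might hope to replace the covering numbers in Theorem 4 by the smaller quantity $K_{\rm surr}$. This is impossible for every algorithm.

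**Proposition 8.** *Let $A=2$, $L\ge2$ and $k=\lceil2\log_2L\rceil<H$. There is a $1$-dependent prior with $\lambda_{\mathcal E}=1$, whose support has $K_{\rm surr}(\varepsilon)\le2L^2$ for all $\varepsilon>0$, such that*
$$\inf_\pi\mathfrak{BR}_L(\pi)\ge(1/2-2/L)(H-k)L.$$

The proof is in Appendix G.

## 6 Conclusions

Over subexponentially many episodes, the value diameter and the entropy guarantee regret $\lambda T/\log_A(L/d)$ and nothing better. In this range, a square-root bound that is uniform in the prior must involve some further property of the dynamics. TS achieves the optimal constant for independent layers and loses exactly the group size for dependent ones.

**Limitations:** Theorem 3 does not describe the transition near $L/d=A^H$, and its constant for TS is proved for fixed $b$. The hard environments have more states than there are episodes, as the tabular upper bounds would suggest. We assume exact posterior sampling and planning.

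## References

1. A. Moradipari, M. Pedramfar, M. Shokrian Zini, V. Aggarwal. Improved Bayesian regret bounds for Thompson sampling in reinforcement learning. NeurIPS 2023. arXiv:2310.20007.
2. I. Osband, D. Russo, B. Van Roy. (More) efficient reinforcement learning via posterior sampling. NeurIPS 2013.
3. D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. JMLR, 2016.
4. B. Hao, T. Lattimore. Regret bounds for information-directed reinforcement learning. NeurIPS 2022. arXiv:2206.04640.
5. I. Osband, B. Van Roy. Model-based reinforcement learning and the eluder dimension. NeurIPS 2014.
6. T. Goo, K. Hong. Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246, 2026.
7. P. Bartlett, A. Tewari. REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. UAI 2009.
8. G. Zamir, M. Zurek, Y. Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.
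9. A. Krishnamurthy, A. Agarwal, J. Langford. PAC reinforcement learning with rich observations. NeurIPS 2016.
10. C. Laidlaw, S. Russell, A. Dragan. Bridging reinforcement learning theory and practice with the effective horizon. NeurIPS 2023. arXiv:2304.09853.
11. M. Kearns, Y. Mansour, A. Ng. Approximate planning in large POMDPs via reusable trajectories. NeurIPS 1999.
12. M. Kearns, Y. Mansour, A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. Machine Learning, 2002.
13. D. Russo, B. Van Roy. Satisficing in time-sensitive bandit learning. Mathematics of Operations Research, 2022.
14. D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS 2016.
15. C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. NeurIPS 2015.

## Appendix A. Proof of Lemma 1

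We first bound the chance of guessing a key.

**Fact 1.** *In either construction, fix an episode and one family of keys $(\theta_x)_{x\in[m]}$. Under any algorithm, the word submitted to that family in that episode matches its key with probability at most $p$.*

*Proof.* Condition on all contexts and on all coins of the algorithm and the environment. Let $x$ be the context for this family in the given episode. Let $v$ be the number of episodes in which this family has context $x$. Condition also on every key except $\theta_x$.

Run the algorithm with every comparison against $\theta_x$ declared a failure. This run does not depend on $\theta_x$, and it submits at most $v$ words to that key. The true run agrees with it until the first match. A match therefore requires $\theta_x$ to be among these words, which has probability at most $vA^{-k}$. Finally, $\mathbb Ev\le1+L/m$. ∎

Each family of keys affects the transition kernel of a single layer. This gives the independence, and counting keys gives the size of the support.

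Consider a layer of a segment in which $t$ of the layers $k+1,\dots,k+Gg$ remain, including the current layer if it is one of them. The optimal reward from later segments is the same for all states. The optimal reward in the current segment lies in $[0,\alpha t]$, and $t\le Gg$.

From any state, an agent can wait at most $g$ layers until the word of the next gate begins, and then spell that key in $k$ layers. If no such gate remains, fewer than $k+g$ layers of the segment remain. In both cases the agent earns at least $\alpha(t-k-g)$ in the segment. Rewards are deterministic, so $\lambda_{\mathcal E}\le\alpha\min\{Gg,k+g\}$.

The optimal policy opens the first gate of every segment and earns $nGg\alpha$. By Fact 1, an algorithm opens the flag in a given segment and episode with probability at most $Gp$. It then earns at most $Gg\alpha$ in that segment. The regret bound follows. ∎

## Appendix B. Proof of Lemma 2

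The keys of period $t$ affect only the $b$ gate transitions of period $t+1$, so the prior is $b$-dependent. The support has $A^{km(n-1)}\le A^{mH}$ elements.

From any state, the current round contributes between $0$ and $\alpha(g-1)$ to the value. Avoiding action $1$ collects a fraction $1-1/H$ of all the reward behind the remaining gates, so it misses at most $\alpha$ in expectation. Hence $\lambda_{\mathcal E}\le\alpha g$, and this policy has regret at most $\alpha\le1$ per episode.

Let $\mathcal E'$ be the sample of TS. Call a state *faithful* if its recorded words, including any partial word, agree with the keys of $\mathcal E'$. From a faithful state, all remaining gates after period $1$ can be opened with certainty in $\mathcal E'$. A wrong letter, or an action other than $1$ at such a gate, leaves some gate shut with positive probability. It is therefore strictly suboptimal.

The policy $\pi^*_{\mathcal E'}$ is optimal from every state, and faithfulness does not depend on the flag. By induction, in the true environment TS writes the keys of $\mathcal E'$ and plays action $1$ at every gate after period $1$.

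So TS is paid in period $t+1$ only if its word in period $t$ equals the true key. By Fact 1 this has probability at most $p$. The optimal value is $(n-1)b(g-1)\alpha$, which gives the bound. ∎

## Appendix C. Proof of Theorem 3

For the lower bounds, take $k=\lceil\log_A(N\log N)\rceil$. Then $k\sim\log_AN$ and $k=o(H)$.

**Lower bound on $\mathfrak M_1$.** Fix $\eta\in(0,1)$. Apply Lemma 1 with
$$g=\lceil\eta k\rceil,\quad G=\lceil\eta^{-2}\rceil,\quad n=\Big\lfloor\frac H{1+k+Gg}\Big\rfloor,\quad m=\Big\lfloor\frac{\eta d}{\log A}\Big\rfloor,\quad\alpha=\min\Big\{1,\frac\lambda{k+g}\Big\}.$$
Both $n$ and $m$ tend to infinity. Since $nG\le H/g$, the logarithm of the support size is at most $(Hk/g)\,m\log A\le dH$. Also $\lambda_{\mathcal E}\le\lambda$, so the prior lies in $\mathcal P_1$.

We have $Gp=O_\eta(1/\log N)\to0$. Since $Gg\ge k/\eta$, we also have $nGg\ge(1-o(1))H/(1+\eta)$. Therefore
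$$\mathfrak M_1\ge\frac{1-o(1)}{(1+\eta)^2}\,T\min\{1,\lambda/k\}.$$
Now let $\eta\to0$.

**Lower bound on $\mathfrak T_b$.** Apply Lemma 2 with $m=\lfloor d/\log A\rfloor$ and $\alpha=\min\{1,\lambda/g\}$. The prior lies in $\mathcal P_b$. We have $p\to0$, $g\sim k/b$ and $(n-1)b(g-1)\sim H$. Hence $\mathfrak T_b\ge(1-o(1))\,T\min\{1,b\lambda/k\}$.

**Upper bounds.** Regret never exceeds $T$. For a prior in $\mathcal P_b$, the support sizes of the groups multiply to at most $e^{dH}$, so $d(\varepsilon)\le bd$. In Theorem 4 take $\varepsilon=(\log N)^{-2}$ and $e^\beta=N/(\log N)^8$. The first term in the bracket is $(1+o(1))\,b/\log_AN$, and the others are $O((\log N)^{-2})$. This bounds $\mathfrak T_b$.

Theorem 5 with window length $\lfloor\log_A(N/(\log N)^5)\rfloor$ gives $\mathfrak M_\infty\le(1+o(1))\lambda T/\log_AN$. Since $\mathfrak M_1\le\mathfrak M_\infty$, the proof is complete. ∎

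## Appendix D. Proof of Theorem 4

Number the components $i=1,\dots,2H$ in the order $r_1,P_1,r_2,P_2,\dots$. Fix a minimal $\varepsilon$-cover of each. Let $\zeta_i(\mathcal E)$ be the index of the first ball that contains component $i$ of $\mathcal E$, and write $\zeta_i$ for its value at the true environment.

Fix an episode $\ell$, with sample $\mathcal E'$ and trajectory $\tau$. Let $y_i$ be the reward or next state produced by component $i$. Let $\mathcal O_i$ be everything observed before $y_i$, including $\mathcal D_\ell$ and the current pair $(s_h,a_h)$.

Write $M_i^{\mathcal E}$ for component $i$ of $\mathcal E$, and $M_i^z$ for the centre of ball $z$, both evaluated at $(s_h,a_h)$. Fix a version of the predictive law $\bar M_i=\mathbb E[M_i^{\mathcal E}|\mathcal O_i]$, and define
$$B_i=\{z:\mathrm{TV}(M_i^z,\bar M_i)>3\varepsilon/2\}.$$
These sets are functions of $(\mathcal D_\ell,\tau)$. Let $Z$ be the number of groups containing some $i$ with $\zeta_i(\mathcal E')\in B_i$. Put $\lambda'=\max\{1,\lambda_{\mathcal E'}\}$. The marginal law of $\mathcal E'$ is the prior, so $\mathbb E\lambda'^2\le\lambda^2$.

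**Step 1: the regret is controlled by $Z$.** We have $\mathbb EV_1^{\mathcal E}(s_1)=\mathbb EV_1^{\mathcal E'}(s_1)$. Telescoping the Bellman equation of $\mathcal E'$ along $\tau$, as in [2], shows that the expected regret of the episode is
$$\Delta_\ell=\mathbb E\sum_i\int f_i\,d(M_i^{\mathcal E'}-M_i^{\mathcal E}).$$
Here $f_i(y)=y$ for a reward component, and $f_i=V_{h+1}^{\mathcal E'}$ for $P_h$. In both cases $\sup f_i-\inf f_i\le\lambda'$.

Given $\mathcal D_\ell$, the likelihood of a partial trajectory is a function of $\mathcal E$ times a function of $\mathcal E'$. So the two environments are independent given $\mathcal O_i$, and we may replace $M_i^{\mathcal E}$ by $\bar M_i$.

If $\zeta_i(\mathcal E')\notin B_i$, then $\mathrm{TV}(M_i^{\mathcal E'},\bar M_i)\le\varepsilon/2+3\varepsilon/2=2\varepsilon$. At most $bZ$ components fail this condition. Hence
$$\Delta_\ell\le4\varepsilon H\lambda+b\,\mathbb E[\lambda'Z]. \tag{3}$$

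**Step 2: the sets $B_i$ have small posterior mass.** Let
$$u_{\ell,i}=\sum_{z\in B_i}\mathbb P(\zeta_i=z|\mathcal D_\ell),\qquad v_i=\sum_{z\in B_i}\mathbb P(\zeta_i=z|\mathcal O_i).$$
Given $\mathcal O_i$ and $\zeta_i=z$, the law of $y_i$ is within $\varepsilon/2$ of $M_i^z$ in total variation. For $z\in B_i$ it is therefore more than $\varepsilon$ away from $\bar M_i$. Pinsker's inequality gives
$$2\varepsilon^2\,\mathbb Ev_i\le\mathbb I(\zeta_i;y_i|\mathcal O_i).$$

Relative entropy dominates squared Hellinger distance, so
$$\mathbb E(\sqrt{u_{\ell,i}}-\sqrt{v_i})^2\le\mathbb I(\zeta_i;\mathcal O_i|\mathcal D_\ell).$$
Use $u\le2v+2(\sqrt u-\sqrt v)^2$, the inequality $2\le\varepsilon^{-2}$, and the chain rule. They give $\mathbb Eu_{\ell,i}\le\varepsilon^{-2}\,\mathbb I(\zeta_i;\mathcal D_{\ell+1}|\mathcal D_\ell)$. Summing over episodes and components,
$$\sum_{\ell,i}\mathbb Eu_{\ell,i}\le\varepsilon^{-2}\sum_i\log K_i(\varepsilon)=\varepsilon^{-2}Hd(\varepsilon). \tag{4}$$

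**Step 3: the cost of letting the sample choose the actions.** Condition on $\mathcal D_\ell$. For a *fixed* trajectory $\tau$, define
$$\Psi(\tau)=\log\int e^{\beta Z(e,\tau)}\,\mathbb P(\mathcal E\in de|\mathcal D_\ell).$$
The groups are independent under the posterior. In this integral, $Z$ is therefore a sum of at most $2H$ independent Bernoulli variables, whose means add up to at most $\sum_iu_{\ell,i}$. Thus
$$0\le\Psi\le\min\Big\{2\beta H,\ e^\beta\sum_iu_{\ell,i}\Big\}. \tag{5}$$

Given $\mathcal E'$, the actual trajectory is generated by the policy $\pi^*_{\mathcal E'}$ and the kernels $\bar M_i$. Let $Q$ be the law obtained from the same kernels with uniform actions. Then $Q$ does not depend on $\mathcal E'$, and the actual law has density at most $A^H$ with respect to $Q$. By Fubini's theorem and the definition of $\Psi$,
$$\mathbb E[e^{\beta Z-\Psi}|\mathcal D_\ell]\le A^H\iint e^{\beta Z(e,\tau)-\Psi(\tau)}\,\mathbb P(\mathcal E\in de|\mathcal D_\ell)\,Q(d\tau)=A^H.$$

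Hence $Y=\beta Z-\Psi-H\log A$ satisfies $\mathbb P(Y>t)\le e^{-t}$, and so $\mathbb EY_+^2\le2$. Cauchy–Schwarz and (5) now give
$$\beta\,\mathbb E[\lambda'Z]\le\lambda\Big(H\log A+2+\sqrt{\mathbb E\Psi^2}\Big),\qquad \mathbb E\Psi^2\le2\beta He^\beta\sum_i\mathbb Eu_{\ell,i}.$$

Sum over $\ell$, and apply Cauchy–Schwarz and (4):
$$\sum_\ell\mathbb E[\lambda'Z]\le\lambda T\left[\frac{\log A+2/H}\beta+\frac1\varepsilon\sqrt{\frac{2e^\beta d(\varepsilon)}{\beta L}}\right].$$
Substituting into (3) proves the theorem. ∎

## Appendix E. Proof of Theorem 5

There are $n=\lceil H/k\rceil$ windows, starting at layers $h_1<\dots<h_n$. Let $U_j^{\mathcal E}(s)$ be the largest expected reward in window $j$ from state $s$. For $j<n$ and any states $s,s'$,
$$V^{\mathcal E}_{h_j}(s)\le U_j^{\mathcal E}(s)+V^{\mathcal E}_{h_{j+1}}(s')+\lambda_{\mathcal E}.$$
Along every trajectory, therefore, $V_1^{\mathcal E}(s_1)\le\sum_jU_j^{\mathcal E}(s_{h_j})+(n-1)\lambda_{\mathcal E}$. The last term contributes at most $\lambda T/k$ to the Bayesian regret.

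Condition on the observations before one window. Let $\tau$ list the actions, rewards and next states in the window. Let $w^{\mathcal E}(\tau)$ be the product of their reward and transition densities. Let $\pi'(\tau)\in[0,1]$ be the product of the action probabilities under the policy chosen for the sample $\mathcal E'$. Put $\bar w=\mathbb Ew^{\mathcal E}$ and $q=\mathbb E\pi'$. Integrals over $\tau$ include a sum over actions, so $\int\bar w\le A^k$.

The information that the window reveals about $\mathcal E$ is
$$I=\mathbb E\,\mathrm{KL}(qw^{\mathcal E}\|q\bar w)\ge\frac12\,\mathbb E\int q\,\frac{(\bar w-w^{\mathcal E})_+^2}{\bar w},$$
because $t\log t-t+1\ge(1-t)_+^2/2$ for $t\ge0$.

Since $\mathcal E'$ and $\mathcal E$ have the same conditional law, $\mathbb EU_j^{\mathcal E}$ is the mean window reward under $\pi'w^{\mathcal E'}$, averaged over $\mathcal E'$. The algorithm earns the corresponding average under $\pi'\bar w$. The difference is at most
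$$k\,\mathbb E\int\pi'(\bar w-w^{\mathcal E'})_+\le k\Big(\mathbb E\int\frac{\pi'^2\bar w}{q}\Big)^{1/2}\Big(\mathbb E\int q\,\frac{(\bar w-w^{\mathcal E'})_+^2}{\bar w}\Big)^{1/2}\le k\sqrt{2A^kI}.$$
The integrals are over $\{q\bar w>0\}$, and the last step uses $\mathbb E\pi'^2\le q$.

The expected information over all $Ln$ windows is at most $dH$. By Cauchy–Schwarz and $n\le2H/k$, these differences add up to at most
$$k\sqrt{2A^k\,Ln\,dH}\le2T\sqrt{kA^kd/L}.\qquad∎$$

## Appendix F. The assumptions of [1] and proof of Corollary 7

Assumption 1 of [1] asks for a strongly consistent estimator of the environment. Assumption 2 asks that the optimal policy reach every state–action pair of every layer with positive probability. At the first layer this can concern only the fixed initial state. Their standing requirement of bounded occupancy densities holds in every tabular problem.

**Smoothing.** In Construction 1, replace each $P_h$ by $(1-\gamma)P_h+\gamma\,\mathrm{Unif}(\mathcal S_{h+1})$. Let $\Pi$ consist of the Markov policies that give every action probability at least $\gamma/A$. Assumption 2 then holds. Under TS, each triple $(h,s,a)$ is visited in each episode with conditional probability bounded away from zero. The empirical transition frequencies therefore converge almost surely, and Assumption 1 holds.

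By coupling, smoothing changes each policy value and each optimal value by $O(\gamma H^2)$. It changes the total reward of any algorithm by at most $\gamma T^2$. Scaling the rewards by a factor $1-O(\gamma H^2)$ restores the bound $\lambda_{\mathcal E}\le\lambda$. Taking $\gamma$ small thus preserves the lower bound on $\mathfrak M_1$ up to an arbitrarily small error.

**Proof of Corollary 7.** Use Construction 1 with $m=G=g=\alpha=1$ and $k=\lceil\log_2L\rceil+2$. Then $p\le1/2$ and $\lambda_{\mathcal E}\le1$. By Lemma 1, every algorithm has regret at least $nL/2$.

Let $\Theta$ be the convex hull of the support. Its elements are tuples $(w_1,\dots,w_n)$ of probability vectors on words, where gate $j$ opens on word $u$ with probability $w_j(u)$. Partition $\Theta$ according to the integers $\lfloor Jw_j(u)\rfloor$. This is a product of partitions of individual layers, so it is layered.

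For each $j$ these integers add up to at most $J$, which leaves at most $(2^k+1)^J$ patterns. The logarithm of the number of cells is thus at most $nJ(k+1)\log2\le JH$.

Under a Markov policy, the law of the word in each segment does not depend on the environment. The value of any such policy therefore varies by at most $n/J$ within a cell.

Finally, smooth every environment in $\Theta$ as above, which preserves convexity. For small enough $\gamma$, the regret is at least $nL/3$ and the variation within cells is at most $2n/J$ for all $J\le L$. ∎

## Appendix G. Proof of Proposition 8

The first $k$ layers record the actions and pay nothing. If these actions spell a uniformly random key $\theta\in\{1,2\}^k$, the agent enters an absorbing state that pays $1$ at each remaining layer.

Otherwise, at each layer $h>k$ the state is a fresh uniform $x\in[L^2]$. The reward is $\mathbf 1\{a=f_h(x)\}$ for $h<H$, and $0$ for $h=H$. The functions $f_h:[L^2]\to\{1,2\}$ are uniform and independent of each other and of $\theta$. The components are independent, and the optimal values within a layer differ by at most $1$, with equality at layer $k+1$. So $\lambda_{\mathcal E}=1$.

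Partition the support by $\theta$. The optimal policy of any environment spells $\theta$, and it earns $H-k$ in every environment of the same cell. The partition is layered, so $K_{\rm surr}(\varepsilon)\le2^k\le2L^2$.

By the argument of Fact 1, an algorithm spells $\theta$ in a given episode with probability at most $L2^{-k}\le1/L$. If it fails, its state at a later layer has been seen before at that layer with probability at most $1/L$. At an unseen state its expected reward is at most $1/2$. It therefore earns at most $(1/2+2/L)(H-k)$ per episode in expectation, against an optimal value of $H-k$. ∎
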